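\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{\gamma}}

\title{The Limits of the Extremal Property of Tropical Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-plus algebra, the minimum of $\bx^{-}\bA\bx$ is the spectral radius of $\bA$. This functional is the largest of the flow times $r_i=(\bA\bx)_i-x_i$. For matrices of any fixed order $n\geq2$ with finite diagonal, we find all functions of the flow times whose infimum is determined by the $n$ algebraic eigenvalues. They are exactly the functions $\inf_t\Psi(t,\sum_i\max(r_i-t,0))$, where $\Psi$ is nondecreasing in its second argument. No convexity or continuity is assumed. For a symmetric norm and matrices with nonnegative diagonal, we find, within a factor of two, the largest minimum compatible with given eigenvalues. The minimum exceeds the norm of the vector of eigenvalues by a factor of at most $(1+\sqrt n)/2$, and this factor is attained when $n$ is a perfect square. For the Euclidean norm, the worst factor is asymptotic to $n^{1/4}/\sqrt2$. The results carry over to project scheduling with time windows and start-start constraints.
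\end{abstract}

\section{Introduction}

One of the oldest results of tropical optimization states that the problem
\begin{equation}\label{P-max}
\text{minimize}\quad\bx^{-}\bA\bx=\max_{1\leq i\leq n}r_i(\bx),
\qquad
r_i(\bx)=\max_{1\leq j\leq n}(a_{ij}+x_j)-x_i,
\end{equation}
has the spectral radius of $\bA$ as its minimum. It is due to Cuninghame-Green \cite{CG62} and, in another setting, to Engel and Schneider \cite{ES75}. Krivulin \cite{K15} described all solutions in closed form and used this extremal property to solve problems with extended objective functions and constraints. In his scheduling applications, $x_i$ is the start time of activity $i$, and $r_i(\bx)$ is its flow time. Later work added further constraints \cite{K17,PSW23}, but kept the maximum as the criterion.

We ask how far the extremal property extends when the criterion changes. Given a function $\Phi:\R^n\to\R$, consider the problem
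\begin{equation}\label{P-Phi}
\text{minimize}\quad\Phi(r_1(\bx),\ldots,r_n(\bx)).
\end{equation}
The spectral radius is the largest of $n$ algebraic eigenvalues, which are the roots of the characteristic maxpolynomial \cite{CG83}. For which $\Phi$ do these eigenvalues determine the minimum, and how much can they miss otherwise?

Conventional algebra suggests that little should be lost. The flow times are the row maxima of a tropical diagonal similarity transform of $\bA$. For a complex matrix, the infimum of the Frobenius norm over similarity transforms is the Euclidean norm of the vector of eigenvalues \cite{M58}, and the analogous statement holds for every unitarily invariant norm.

Some positive results are known in the tropical case too. Minimizing the total flow time is dual to the assignment problem, and its solutions are given by a Kleene star; see \cite{B10,HPTH19}. Akian, Gaubert and Marchesini \cite{AGM14} expressed the sum of the $k$ largest eigenvalues as the value of a circulation problem, whose dual minimizes the sum of the $k$ largest flow times. Rayleigh-type bounds for algebraic eigenvalues, with the different functional $\bx^T\bA\bx$, appear in \cite{KT26}. We know of no earlier converse results for problem \eqref{P-Phi}.

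Our main result, Theorem~\ref{T-class}, is a complete converse for matrices with finite diagonal. The eigenvalues determine the infimum exactly when $\Phi$ is obtained by optimizing over one threshold and the total excess of the flow times above it. The new part is the necessity, which we derive from examples with blocks of order at most three.

We then construct examples that measure the failure for symmetric norms and matrices with nonnegative diagonal. Theorem~\ref{T-range} locates the worst minimum for every norm and every spectrum within a factor of two. Theorem~\ref{T-sqrt} gives the factor $(1+\sqrt n)/2$, which is exact for square $n$, and Theorem~\ref{T-lp} gives the asymptotically exact factor for each $\ell_\nu$ norm with $1<\nu<\infty$.

Section~\ref{S-pre} collects notation and standard facts, and Section~\ref{S-ext} restates the positive results in the form we need. The converse is proved in Section~\ref{S-class}, and the bounds for norms in Section~\ref{S-norm}. Section~\ref{S-app} transfers the results to the scheduling problems of \cite{K15} and gives numerical examples.

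\section{Preliminary definitions and results}\label{S-pre}

\subsection{Matrix algebra}

We work in the semifield $\R_{\max,+}$, where $\oplus=\max$, $\otimes=+$, and the zero is $-\infty$. Products of a matrix with a matrix or a vector are tropical. All other arithmetic is ordinary unless the signs $\oplus$ and $\otimes$ are shown. A vector is regular if it belongs to $\R^n$, and the unknown $\bx$ is always regular. The row vector $\bx^-$ has entries $-x_i$.

The graph of a matrix $\bm C$ has an arc $i\to j$ of weight $c_{ij}$ whenever $c_{ij}>-\infty$. Cycles are simple and include loops. Put $\bm C^\ast=\bm I\oplus\bm C\oplus\cdots\oplus\bm C^{n-1}$. If no cycle has positive weight, then the regular solutions of $\bm C\bx\leq\bx$ are the vectors $\bx=\bm C^\ast\bm u$ with $\bm u\in\R^n$ \cite[Lemma~2]{K15}.

Throughout, $n\geq2$, and the matrix $\bA$ of order $n$ has \emph{finite diagonal}. Its other entries may equal $-\infty$. The vector $\br(\bx)$ of flow times is then finite. Summing $r_i(\bx)\geq a_{ij}+x_j-x_i$ along a cycle shows that
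\begin{equation}\label{I-cycle}
\sum_{i\in Z}r_i(\bx)\geq\text{weight of }Z
\qquad\text{for every cycle }Z.
\end{equation}

\subsection{Algebraic eigenvalues}

The permanent of $\bm C$ is $\operatorname{per}\bm C=\max_\sigma\sum_ic_{i\sigma(i)}$, where $\sigma$ runs over permutations. The function $\chi_{\bA}(t)=\operatorname{per}(\bA\oplus t\otimes\bm I)$ is convex and piecewise linear with integer slopes. It is constant for small $t$ and equals $nt$ for large $t$. Hence there are unique real numbers $\gamma_1\geq\cdots\geq\gamma_n$ such that
$$
\chi_{\bA}(t)=\sum_{i=1}^n\max(\gamma_i,t).
$$

These are the algebraic eigenvalues, called eigenvalues below, and $\bg$ denotes their vector. The number $\gamma_1$ is the spectral radius \cite{CG83}. The eigenvalues of a block-diagonal matrix are those of its blocks.

If the diagonal of $\bA$ is nonnegative, then $\br(\bx)\geq\bm0$. In this case $\chi_{\bA}$ is constant for $t\leq0$, so that $\bg\geq\bm0$ as well.

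\subsection{Majorization}

For $\bv\in\R^n$, let $v_{[1]}\geq\cdots\geq v_{[n]}$ be its ordered entries, and put
$$
S_k(\bv)=v_{[1]}+\cdots+v_{[k]},
\qquad
s_{\bv}(t)=\sum_{i=1}^n(v_i-t)^+,
$$
where $z^+=\max(z,0)$. We extend $S_k$ to real indices $\kappa\in[1,n]$ by linear interpolation. Then
\begin{equation}\label{E-S}
S_\kappa(\bv)=\min_{t\in\R}\bigl(\kappa t+s_{\bv}(t)\bigr),
\end{equation}
with the minimum attained at $t=v_{[\lceil\kappa\rceil]}$; see, for example, \cite{OT03}.

We write $\bm u\preceq\bv$ if $S_k(\bm u)\leq S_k(\bv)$ for $k=1,\ldots,n$. The following facts about this relation of weak majorization are standard \cite{MOA11}.
\begin{enumerate}
\item[(a)] $\bm u\preceq\bv$ if and only if $s_{\bm u}(t)\leq s_{\bv}(t)$ for all $t$.
\item[(b)] $\bm u\preceq\bv$ if and only if $\bm u$ results from $\bv$ by finitely many steps of three kinds: permuting the entries; decreasing an entry; replacing entries $b,c$ by $a,d$, where $b\geq a\geq d\geq c$ and $a+d=b+c$.
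\item[(c)] For nonnegative vectors, $\bm u\preceq\bv$ if and only if $\|\bm u\|\leq\|\bv\|$ for every symmetric norm, that is, every norm invariant under permutations and sign changes of the entries.
\end{enumerate}

Finally, we define the vector
$$
\widehat{\bv}(t)=\bigl(t+s_{\bv}(t),t,\ldots,t\bigr)\in\R^n.
$$
Since $S_k(\widehat{\bv}(t))=kt+s_{\bv}(t)$, formula \eqref{E-S} gives
\begin{equation}\label{I-hat}
\bv\preceq\widehat{\bv}(t)\qquad\text{for all }t.
\end{equation}

\section{Extremal properties of algebraic eigenvalues}\label{S-ext}

The next lemma is assignment duality applied to $\bA\oplus t\otimes\bm I$. We include a proof for completeness.

Given $t\in\R$, put $\bm C=\bA\oplus t\otimes\bm I$ and take a permutation $\sigma$ that attains $\operatorname{per}\bm C$. Let $\bm D_t$ be the matrix with the entry $c_{ij}-c_{i\sigma(i)}$ in position $(\sigma(i),j)$.

\begin{lemma}\label{L-ext}
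For every $t$, the minimum of $s_{\br(\bx)}(t)$ is equal to $s_{\bg}(t)$, and it is attained exactly at the vectors $\bx=\bm D_t^\ast\bm u$, $\bm u\in\R^n$. Every $\bx$ satisfies $\bg\preceq\br(\bx)$, and the minimizers also satisfy $\br(\bx)\preceq\widehat{\bg}(t)$.
\end{lemma}
\begin{proof}
As $(\bm C\bx)_i-x_i=\max(r_i(\bx),t)$, we have
$$
nt+s_{\br(\bx)}(t)
=\sum_i\bigl((\bm C\bx)_i-x_i\bigr)
\geq\sum_i\bigl(c_{i\sigma(i)}+x_{\sigma(i)}-x_i\bigr)
=nt+s_{\bg}(t).
$$

Equality means that $c_{ij}+x_j\leq c_{i\sigma(i)}+x_{\sigma(i)}$ for all $i,j$, that is, $\bm D_t\bx\leq\bx$. A cycle of positive weight in $\bm D_t$ would give a permutation better than $\sigma$. Thus the solutions of this inequality are the vectors $\bm D_t^\ast\bm u$.

The relation $\bg\preceq\br(\bx)$ follows from (a). For a minimizer, $\widehat{\br(\bx)}(t)=\widehat{\bg}(t)$, and \eqref{I-hat} applies.
\end{proof}

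By \eqref{E-S} and the lemma, the minimum of $S_k(\br(\bx))$ is $\gamma_1+\cdots+\gamma_k$. The case $k=1$ is the extremal property for problem \eqref{P-max}. Note that different values of $k$ may require different vectors $\bx$.

\section{Objective functions with a spectral minimum}\label{S-class}

\subsection{Matrices with prescribed eigenvalues}

Our main examples come from one construction. Take numbers $\gamma_1\geq\cdots\geq\gamma_n$, and partition the nodes into nonempty layers $V_0=\{1\},V_1,\ldots,V_\ell$, where $\ell\geq1$. Define a \emph{layered matrix} $\bm H$ as follows.
\begin{itemize}
\item Each node of $V_j$ has arcs of weight $\gamma_{j+1}$ to node $1$ and, if $j<\ell$, to all nodes of $V_{j+1}$. In particular, node $1$ has a loop of weight $\gamma_1$.
\item One marked node in each of $V_1,\ldots,V_\ell$ has a loop of weight $\gamma_n$.
\item The other $n-1-\ell$ nodes have loops of weights $\gamma_{\ell+2},\ldots,\gamma_n$.
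\end{itemize}
All remaining entries are $-\infty$.

\begin{lemma}\label{L-H}
The matrix $\bm H$ has eigenvalues $\gamma_1,\ldots,\gamma_n$. For every $\bx$, its flow times satisfy
\begin{equation}\label{I-H}
r_1+\sum_{h=1}^j\frac1{|V_h|}\sum_{i\in V_h}r_i\geq S_{j+1}(\bg),
\qquad j=0,\ldots,\ell.
\end{equation}
\end{lemma}
\begin{proof}
A cycle through node $1$ visits one node in each of $V_1,\ldots,V_j$ for some $j$, and has weight $S_{j+1}(\bg)$. Averaging \eqref{I-cycle} over these cycles gives \eqref{I-H}.

All other cycles are loops. A permutation of finite weight therefore consists of one cycle through node $1$ and fixed points. Since the marked nodes have the lightest loops, it is best to route this cycle through them. Hence $\chi_{\bm H}(t)$ is the maximum over $j=0,\ldots,\ell$ of
$$
w_j+(\ell-j)\max(\gamma_n,t)+\sum_{i=\ell+2}^n\max(\gamma_i,t),
$$
where $w_0=\max(\gamma_1,t)$ and $w_j=S_{j+1}(\bg)$ for $j\geq1$. Each of these expressions is at most $\sum_i\max(\gamma_i,t)$. Equality holds when $j$ is the number of indices $i\in\{2,\ldots,\ell+1\}$ with $\gamma_i>t$.
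\end{proof}

\subsection{Description of all objective functions}

Denote the infimum in problem \eqref{P-Phi} by $m_\Phi(\bA)$. We call $\Phi$ \emph{spectral} if $m_\Phi(\bA)=m_\Phi(\bA')$ for all matrices $\bA,\bA'$ of order $n$ that have finite diagonals and the same eigenvalues.

\begin{theorem}\label{T-class}
Let $n\geq2$. A function $\Phi:\R^n\to\R$ is spectral if and only if
\begin{equation}\label{E-class}
\Phi(\bv)=\inf_{t\in\R}\Psi\bigl(t,s_{\bv}(t)\bigr),
\qquad\bv\in\R^n,
\end{equation}
for some $\Psi:\R\times[0,\infty)\to\R\cup\{+\infty\}$ that is nondecreasing in its second argument. In this case $m_\Phi(\bA)=\Phi(\bg)$, the function $\Phi$ is nondecreasing with respect to $\preceq$, and one can take $\Psi(t,s)=\Phi(t+s,t,\ldots,t)$.
\end{theorem}
\begin{proof}
If \eqref{E-class} holds, we exchange the infima over $\bx$ and $t$ and apply Lemma~\ref{L-ext} to obtain $m_\Phi(\bA)=\inf_t\Psi(t,s_{\bg}(t))=\Phi(\bg)$.

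Conversely, suppose that $\Phi$ is spectral. For a diagonal matrix, both the flow times and the eigenvalues are the diagonal entries. Hence $\Phi$ is symmetric, and $m_\Phi(\bA)=\Phi(\bg)$ for every $\bA$. The rest of the proof has three steps.

\emph{Step 1: monotonicity.} Consider the matrices
$$
\begin{pmatrix}a&b\\-\infty&d\end{pmatrix},\quad b\geq a;
\qquad
\begin{pmatrix}a&b\\c&c\end{pmatrix},\quad b\geq a\geq d\geq c,\quad a+d=b+c.
$$
Both have eigenvalues $a,d$. For the second matrix, this follows from
$$
\max\bigl(\max(a,t)+\max(c,t),\,a+d\bigr)=\max(a,t)+\max(d,t).
$$
At $\bx=(0,0)$, the flow times are $(b,d)$ and $(b,c)$, respectively.

Append an arbitrary diagonal block to each matrix, and use $\Phi(\bg)\leq\Phi(\br(\bx))$. We see that none of the steps in (b) increases $\Phi$. Thus $\bm u\preceq\bv$ implies $\Phi(\bm u)\leq\Phi(\bv)$.

In particular, $\Psi(t,s)=\Phi(t+s,t,\ldots,t)$ is nondecreasing in $s$, and \eqref{I-hat} gives $\Phi(\bv)\leq\Phi(\widehat{\bv}(t))=\Psi(t,s_{\bv}(t))$. It remains to find, for each $\bv$ and $\varepsilon>0$, a number $t$ with
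\begin{equation}\label{I-goal}
\Phi(\widehat{\bv}(t))\leq\Phi(\bv)+\varepsilon.
\end{equation}
We assume that $\bv$ is in nonincreasing order. For $n=2$, the choice $t=v_2$ works, so let $n\geq3$.

\emph{Step 2: a move on three entries.} Let $a\geq c\geq b$ be the largest, second largest and smallest entries of a vector $\bm u$. The layered matrix
$$
\begin{pmatrix}a&a&a\\c&b&-\infty\\c&-\infty&b\end{pmatrix}
$$
has eigenvalues $a,c,b$ by Lemma~\ref{L-H}. By \eqref{I-cycle}, its flow times satisfy
$$
r_1\geq a,
\qquad
r_i\geq b,
\qquad
r_1+r_i\geq a+c,
\qquad i=2,3.
$$
Put $t=\max(b,a+c-r_1)$. Then $t\in[b,c]$ and $(r_1,r_2,r_3)\geq(a+c-t,t,t)$.

Append a diagonal block with the other entries of $\bm u$. The resulting matrix has infimum $\Phi(\bm u)$. Choose $\bx$ within $\delta>0$ of this infimum and apply Step~1. We conclude that, for some $t\in[b,c]$, the replacement
\begin{equation}\label{E-move}
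(a,c,b)\longmapsto(a+c-t,t,t)
\end{equation}
turns $\bm u$ into a vector $\bm u'$ with $\Phi(\bm u')\leq\Phi(\bm u)+\delta$. For every $z\in[b,c]$, direct calculation gives
\begin{equation}\label{E-gain}
s_{\bm u'}(z)-s_{\bm u}(z)=(z-t)+2(t-z)^+=|t-z|.
\end{equation}

\emph{Step 3: iteration.} Starting from $\bv^{(0)}=\bv$, we obtain $\bv^{(j+1)}$ from $\bv^{(j)}$ by move \eqref{E-move} with $\delta=2^{-j-1}\varepsilon$. Then $\Phi(\bv^{(j)})\leq\Phi(\bv)+\varepsilon$ for all $j$.

Denote the parameters of the move by $a_j,c_j,b_j,t_j$. The entries of $\bv^{(j)}$ other than the first form its \emph{tail}. The tail lies in $[b_j,c_j]$, and these intervals are nested. We claim that, for some $j$,
\begin{equation}\label{I-stop}
a_j-b_j\geq s_{\bv}(b_j).
\end{equation}
This inequality means that $\widehat{\bv}(b_j)\leq\bv^{(j)}$, and thus yields \eqref{I-goal} with $t=b_j$.

Suppose first that $c_j-b_j$ does not tend to zero. Move $j$ increases $a_j+S_n(\bv^{(j)})$ by exactly $c_j-b_j$, while the tails stay bounded. Hence $a_j\to\infty$, and \eqref{I-stop} holds for large $j$.

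Now suppose that the intervals shrink to a point $t^\ast$. As $b_j\in[b_i,c_i]$ for all $i<j$, equality \eqref{E-gain} gives
\begin{align*}
a_j-b_j
&\geq s_{\bv^{(j)}}(b_j)-(n-1)(c_j-b_j)\\
&=s_{\bv}(b_j)+\sum_{i<j}|t_i-b_j|-(n-1)(c_j-b_j).
\end{align*}
If some $t_i$ differs from $t^\ast$, then $|t_i-b_j|$ has a positive limit as $j\to\infty$, and \eqref{I-stop} follows for large $j$. If all $t_i$ equal $t^\ast$, then each move with $b_j<c_j$ increases the number of tail entries equal to $t^\ast$. Therefore $b_j=c_j$ for some $j$, and \eqref{I-stop} holds again.
\end{proof}

The class \eqref{E-class} contains the sums $S_\kappa$, the total excess over a fixed threshold, and the least threshold at which the total excess fits a given budget. The next consequence shows how narrow it is.

\begin{corollary}
The following statements hold:
\begin{enumerate}
\item The infimum in \eqref{P-Phi} is determined by the spectral radius alone if and only if $\Phi$ is a nondecreasing function of the largest entry.
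\item A weighted sum $\Phi(\bv)=\sum_iw_iv_{[i]}$ is spectral if and only if it is a nonnegative multiple of $S_\kappa$ for some $\kappa\in[1,n]$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first statement, necessity follows from diagonal matrices and the monotonicity in Theorem~\ref{T-class}. Sufficiency is the extremal property for \eqref{P-max}.

In the second, sufficiency follows from \eqref{E-S}. Conversely, monotonicity with respect to $\preceq$ forces $w_1\geq\cdots\geq w_n\geq0$. If $w_1>0$, put $\kappa=\sum_iw_i/w_1$. Then $\Phi(\widehat{\bv}(t))=w_1(\kappa t+s_{\bv}(t))$, and the theorem gives $\Phi=w_1S_\kappa$.
\end{proof}

For instance, the maximum and the total flow time are spectral, but their sum is not spectral when $n\geq3$.

The formulas of \cite{K15} are written with traces of matrix powers. Admitting traces does not enlarge the class. Indeed, each matrix in the proof of Theorem~\ref{T-class}, like each layered matrix, has $\gamma_1$ on its diagonal. Its $k$th power thus has tropical trace $k\gamma_1$, as does the $k$th power of the diagonal matrix with the same eigenvalues.

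\section{Sharp bounds for symmetric norms}\label{S-norm}

In this section, all matrices have \emph{nonnegative diagonal}. We write $\langle\cdot,\cdot\rangle$ for the ordinary scalar product and $\|\cdot\|_\ast$ for the norm dual to $\|\cdot\|$. For $\kappa\in[1,n]$, put
$$
\varphi=\frac{\kappa-1}{n-1},
\qquad
\bm f_\kappa=(1,\varphi,\ldots,\varphi).
$$

\subsection{Range of the minimum for given eigenvalues}

\begin{theorem}\label{T-range}
Let $\|\cdot\|$ be a symmetric norm, and let $\gamma_1\geq\cdots\geq\gamma_n\geq0$. Denote
$$
U(\bg)=\max_{1\leq\kappa\leq n}\frac{S_\kappa(\bg)}{\|\bm f_\kappa\|_\ast}.
$$
Then the following statements hold for matrices with nonnegative diagonal and eigenvalues $\bg$:
\begin{enumerate}
\item Every such matrix satisfies $\|\br(\bx)\|\geq\|\bg\|$ for all $\bx$, and $\|\br(\bx)\|\leq U(\bg)$ for some $\bx$. The diagonal matrix has minimum $\|\bg\|$.
\item For each $\kappa\in(1,n]$, there is such a matrix with
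\begin{equation}\label{I-low}
\|\br(\bx)\|\geq\varphi\left\lfloor\frac1\varphi\right\rfloor\frac{S_\kappa(\bg)}{\|\bm f_\kappa\|_\ast}
\qquad\text{for all }\bx.
\end{equation}
\item There is such a matrix with $\|\br(\bx)\|\geq U(\bg)/2$ for all $\bx$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{L-ext} and (c), we have $\|\br(\bx)\|\geq\|\bg\|$ for all $\bx$. Moreover, for each $t\geq0$, some $\bx$ satisfies $\|\br(\bx)\|\leq\|\widehat{\bg}(t)\|$. To prove the first statement, we show that the minimum of $\|\widehat{\bg}(t)\|$ over $t\in[0,\gamma_1]$ is $U(\bg)$.

Let $F$ be the compact convex set of vectors $\bm f=(\alpha,\beta,\ldots,\beta)$ with $\alpha\geq\beta\geq0$ and $\|\bm f\|_\ast\leq1$. Then
$$
\|\widehat{\bg}(t)\|=\max_{\bm f\in F}\langle\bm f,\widehat{\bg}(t)\rangle.
$$
Indeed, a maximizer in the dual unit ball can be taken nonnegative and nonincreasing, and its last $n-1$ entries can then be averaged.

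A nonzero $\bm f\in F$ equals $\alpha\bm f_\kappa$ for some $\kappa\in[1,n]$ and $\alpha\leq1/\|\bm f_\kappa\|_\ast$, and
$$
\langle\bm f,\widehat{\bg}(t)\rangle=\alpha\bigl(\kappa t+s_{\bg}(t)\bigr).
$$
This expression is convex in $t$ and linear in $\bm f$. By \eqref{E-S}, its minimum over $t\in[0,\gamma_1]$ is $\alpha S_\kappa(\bg)$. The minimax theorem now gives the required equality.

For the second statement, write $\kappa=\ell+\theta$ with integer $\ell\geq1$ and $0<\theta\leq1$, and put $m=\lfloor1/\varphi\rfloor$. Take the layered matrix in which $V_1,\ldots,V_{\ell-1}$ have $m$ nodes each and $V_\ell$ has all remaining nodes. Since $n-1=(\kappa-1)/\varphi$, we have
$$
|V_\ell|=n-1-(\ell-1)m\geq\theta/\varphi>0.
$$

Add inequalities \eqref{I-H} for $j=\ell-1$ and $j=\ell$, with weights $1-\theta$ and $\theta$. The result is $\langle\bm f,\br(\bx)\rangle\geq S_\kappa(\bg)$, where $\bm f$ equals $1$ at node $1$, equals $1/m$ on $V_1,\ldots,V_{\ell-1}$, and equals $\theta/|V_\ell|\leq\varphi$ on $V_\ell$. As $\varphi m\leq1$, we have $\bm f\leq\bm f_\kappa/(\varphi m)$. Since $\br(\bx)\geq\bm0$, it follows that
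$$
\varphi m\,S_\kappa(\bg)\leq\langle\bm f_\kappa,\br(\bx)\rangle\leq\|\bm f_\kappa\|_\ast\|\br(\bx)\|,
$$
which is \eqref{I-low}.

Finally, take $\kappa$ that attains $U(\bg)$. If $\kappa>1$, the third statement follows from $\varphi\lfloor1/\varphi\rfloor>1/2$. If $\kappa=1$, then $U(\bg)=\langle\bm f_1,\bg\rangle/\|\bm f_1\|_\ast\leq\|\bg\|$, and the diagonal matrix suffices.
\end{proof}

\subsection{The worst case over all norms}

For integers $k\geq2$ and $m\geq1$, let $\bm H_{k,m}$ be the layered matrix of order $n=1+(k-1)m$ with $\ell=k-1$ layers of $m$ nodes, whose eigenvalues are $k$ ones and $n-k$ zeros. Multiplying \eqref{I-H} for $j=k-1$ by $m$, we obtain, for all $\bx$,
\begin{equation}\label{I-Hkm}
\begin{aligned}
(m-1)S_1(\br(\bx))+S_n(\br(\bx))&\geq km,\\
(m-1)S_1(\bg)+S_n(\bg)&=m-1+k.
\end{aligned}
\end{equation}

The next result concerns all symmetric norms at once, as in the simultaneous optimization of Goel and Meyerson \cite{GM06}. Its constant comes from the known inequality $\|\bm f\|_1\|\bm f\|_\infty\leq\frac12(1+\sqrt n)\|\bm f\|_2^2$. We verify the case that we need.

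\begin{theorem}\label{T-sqrt}
For every matrix of order $n$ with nonnegative diagonal, there is a vector $\bx$ such that
$$
\|\br(\bx)\|\leq\frac{1+\sqrt n}2\,\|\bg\|
\qquad\text{for all symmetric norms.}
$$
If $n$ is a perfect square, the constant cannot be reduced, even for the single norm $\sqrt n\,\|\cdot\|_\infty+\|\cdot\|_1$.
\end{theorem}
\begin{proof}
Since $S_\kappa(\bg)\leq\kappa\gamma_1$ and $S_\kappa(\bg)\leq S_n(\bg)$, every symmetric norm satisfies
$$
\|\bm f_\kappa\|_\ast\|\bg\|
\geq\langle\bm f_\kappa,\bg\rangle
=(1-\varphi)\gamma_1+\varphi S_n(\bg)
\geq\frac{1+\varphi(\kappa-1)}\kappa\,S_\kappa(\bg).
$$
Furthermore, with $\varphi=(\kappa-1)/(n-1)$, we have
$$
\frac{1+\sqrt n}2\bigl(1+\varphi(\kappa-1)\bigr)-\kappa
=\frac{(\kappa-\sqrt n)^2}{2(\sqrt n-1)}\geq0.
$$
Thus $U(\bg)\leq\frac12(1+\sqrt n)\|\bg\|$.

If $\bg\neq\bm0$, apply Theorem~\ref{T-range} to the norm $\|\bv\|=\max_kS_k(|\bv|)/S_k(\bg)$, for which $\|\bg\|=1$. We obtain one vector $\bx$ with $S_k(\br(\bx))\leq\frac12(1+\sqrt n)S_k(\bg)$ for all $k$, and (c) gives the bound. If $\bg=\bm0$, the same theorem gives $\bx$ with $\br(\bx)=\bm0$.

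For $n=k^2$, take $\bm H_{k,k+1}$. By \eqref{I-Hkm}, the stated norm is at least $k(k+1)$ at every $\br(\bx)$, and is equal to $2k$ at $\bg$. The ratio is $(k+1)/2$.
\end{proof}

The extremal matrices have cycles with $\sqrt n$ nodes. A greedy packing of cycles shows that long cycles are unavoidable.

\begin{lemma}
Let $\bA$ have nonnegative diagonal. Suppose that all its cycles have at most $L$ nodes, where $L\geq2$, or that $\bA$ is symmetric and $L=2$. Then some $\bx$ satisfies $\|\br(\bx)\|\leq L\|\bg\|$ for all symmetric norms. In neither case can $L$ be replaced by a smaller constant independent of $n$.
\end{lemma}
\begin{proof}
Choose disjoint cycles one by one until all nodes are covered. Each time, take a cycle of largest mean weight among the available cycles with at most $L$ nodes. Let $d_i$ be the mean weight of the chosen cycle through $i$, and note that $d_i\geq a_{ii}\geq0$. The chosen cycles with mean above $t$, completed by fixed points, show that $\chi_{\bA}(t)\geq\sum_i\max(d_i,t)$. Hence $\bm d\preceq\bg$.

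A cycle $Z$ with at most $L$ nodes meets a chosen cycle whose mean is at least its own. Its weight is therefore at most $L\sum_{i\in Z}d_i$. In the symmetric case, this gives $a_{ij}\leq d_i+d_j$, so the same bound holds for longer cycles too. The matrix with entries $a_{ij}-Ld_i$ thus has no cycle of positive weight. Its Kleene star provides $\bx$ with $\br(\bx)\leq L\bm d$, and (c) applies.

Sharpness follows from \eqref{I-Hkm} with $k=L$ and $m\to\infty$. The cycles of $\bm H_{L,m}$ have at most $L$ nodes, and $\bm H_{2,m}$ is symmetric.
\end{proof}

\subsection{The worst case for $\ell_\nu$ norms}

\begin{theorem}\label{T-lp}
Fix $1<\nu<\infty$, and put $\nu'=\nu/(\nu-1)$. Let $G_\nu(n)$ be the supremum of $\inf_{\bx}\|\br(\bx)\|_\nu/\|\bg\|_\nu$ over matrices of order $n$ with nonnegative diagonal and $\bg\neq\bm0$. Then, as $n\to\infty$,
$$
G_\nu(n)\sim\left(\frac{(\nu-1)^{1/\nu'}}\nu\right)^{1/\nu'}n^{(\nu-1)/\nu^2}.
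$$
In particular, $G_2(n)\sim n^{1/4}/\sqrt2$.
\end{theorem}
\begin{proof}
Put $y=(n-1)\varphi^{\nu'}$, so that
$$
\|\bm f_\kappa\|_{\nu'}^{\nu'}=1+y,
\qquad
\kappa=1+(n-1)^{1/\nu}y^{1/\nu'}.
$$
H\"older's inequality gives $S_\kappa(\bg)\leq\kappa^{1/\nu'}\|\bg\|_\nu$. The function $y^{1/\nu'}/(1+y)$ has its maximum at $y=\nu-1$. By the first statement of Theorem~\ref{T-range},
$$
G_\nu(n)^{\nu'}\leq\max_\kappa\frac\kappa{1+y}
\leq1+(n-1)^{1/\nu}\,\frac{(\nu-1)^{1/\nu'}}\nu.
$$

For the lower bound, take $\kappa=1+\lceil(n-1)^{1/\nu}(\nu-1)^{1/\nu'}\rceil$, and let $\bg$ consist of $\kappa$ ones and $n-\kappa$ zeros. Inequality \eqref{I-low} yields
$$
G_\nu(n)\geq\varphi\left\lfloor\frac1\varphi\right\rfloor\left(\frac\kappa{1+y}\right)^{1/\nu'}.
$$
As $n\to\infty$, we have $\varphi\to0$ and $y\to\nu-1$. The two bounds are therefore asymptotically equal.
\end{proof}

The lower bounds of this section do not rely on infinite entries. Replacing $-\infty$ by a sufficiently large negative number leaves $\chi_{\bA}$ unchanged and cannot decrease any flow time.

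\section{Application to project scheduling}\label{S-app}

\subsection{Reduction to a single matrix}

Consider a project with start-finish lags $\bA$, start-start lags $\bB$, early finish times $\bm p$, early start times $\bm g$, and late start times $\bm q$. The entries of $\bB$, $\bm p$ and $\bm g$ may be $-\infty$, and those of $\bm q$ may be $+\infty$. We assume that $\bB$ has no cycle of positive weight. A schedule $\bx$ is feasible if $\bB\bx\oplus\bm g\leq\bx$, and its flow times are
$$
\rho_i(\bx)=(\bA\bx\oplus\bm p)_i-\min(x_i,q_i).
$$

The two applications in \cite{K15} minimize the maximum flow time in special cases of this model. The first has no $\bB$ and $\bm g$, and the second has no $\bm q$. Define
$$
\bm M=\bA\bB^\ast\oplus(\bA\bB^\ast\bm g\oplus\bm p)\bm q^-.
$$

\begin{lemma}
For every entrywise nondecreasing function $\Phi$, the infimum of $\Phi(\bm\rho(\bx))$ over feasible schedules is equal to $m_\Phi(\bm M)$.
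\end{lemma}
\begin{proof}
Given a feasible $\bx$, put $z_i=\min(x_i,q_i)$. Then $\bm q^-\bm z\leq0$ and $\bB^\ast(\bm z\oplus\bm g)\leq\bx$, so that $\bm M\bm z\leq\bA\bx\oplus\bm p$. Thus the flow times of $\bm M$ at $\bm z$ do not exceed $\bm\rho(\bx)$.

Conversely, take $\bm z\in\R^n$. Adding a constant to all its entries does not change the flow times of $\bm M$. If some $q_i$ is finite, choose the constant so that $\bm q^-\bm z=0$. Otherwise, choose it so that $\bA\bB^\ast\bm z\geq\bA\bB^\ast\bm g\oplus\bm p$. In both cases,
$$
\bm z\leq\bm q,
\qquad
\bm M\bm z=\bA\bB^\ast(\bm z\oplus\bm g)\oplus\bm p.
$$
The schedule $\bx=\bB^\ast(\bm z\oplus\bm g)$ is feasible and satisfies $\bA\bx\oplus\bm p=\bm M\bm z$ and $\min(x_i,q_i)\geq z_i$. Hence $\bm\rho(\bx)$ does not exceed the flow times of $\bm M$ at $\bm z$.
\end{proof}

Consequently, for each criterion \eqref{E-class}, the optimal value is that criterion evaluated at the eigenvalues of $\bm M$. If the durations $a_{ii}$ are nonnegative, the bounds of Section~\ref{S-norm} apply to $\bm M$. When $\bB$, $\bm p$ and $\bm g$ are absent, we have $\bm M=\bA$, and so all our counterexamples occur in both applications.

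\subsection{Numerical examples}

For the first numerical example of \cite{K15}, we obtain
$$
\bm M=\bA\oplus\bm p\bm q^-=\begin{pmatrix}2&4&2\\2&2&2\\2&2&2\end{pmatrix},
\qquad
\bg=(3,3,2).
$$
The least maximum flow time is $3$, as found there. The least sum of the two largest flow times is $6$, and the least total flow time is $8$.

To illustrate the lower bounds, take the project with four activities given by
$$
\bm H_{2,3}=\begin{pmatrix}
1&1&1&1\\
1&0&-\infty&-\infty\\
1&-\infty&0&-\infty\\
1&-\infty&-\infty&0
\end{pmatrix},
\qquad
\bg=(1,1,0,0).
$$
For $0\leq\xi\leq1$, the schedule $(0,\xi,\xi,\xi)$ has flow times $(1+\xi,1-\xi,1-\xi,1-\xi)$. The choice $\xi=0$ attains the least maximum, which is $1$. The choice $\xi=1$ attains the least total, which is $2$.

By \eqref{I-Hkm}, twice the maximum plus the total is at least $6$ for every schedule. The diagonal matrix with the same eigenvalues gives $4$. The ratio $3/2$ is the constant of Theorem~\ref{T-sqrt} for $n=4$.

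\begin{thebibliography}{99}

\bibitem{AGM14}
M.~Akian, S.~Gaubert, and A.~Marchesini.
Tropical bounds for eigenvalues of matrices.
{\em Linear Algebra Appl.}, 446:281--303, 2014.

\bibitem{B10}
P.~Butkovi\v{c}.
{\em Max-linear Systems: Theory and Algorithms}.
Springer, London, 2010.

\bibitem{CG62}
R.~A. Cuninghame-Green.
Describing industrial processes with interference and approximating their steady-state behaviour.
{\em Oper. Res. Quart.}, 13(1):95--100, 1962.

\bibitem{CG83}
R.~A. Cuninghame-Green.
The characteristic maxpolynomial of a matrix.
{\em J. Math. Anal. Appl.}, 95:110--116, 1983.

\bibitem{ES75}
G.~M. Engel and H.~Schneider.
Diagonal similarity and equivalence for matrices over groups with 0.
{\em Czechoslovak Math. J.}, 25(3):389--403, 1975.

\bibitem{GM06}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
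{\em Algorithmica}, 44:301--323, 2006.

\bibitem{HPTH19}
J.~Hook, J.~Pestana, F.~Tisseur, and J.~Hogg.
Max-balanced Hungarian scalings.
{\em SIAM J. Matrix Anal. Appl.}, 40(1):320--346, 2019.

\bibitem{KT26}
D.~Kiani and H.~Tavakolipour.
Generalized eigenvectors and Rayleigh bounds for tropical algebraic eigenvalues.
arXiv:2603.20203, 2026.

\bibitem{K15}
N.~Krivulin.
Extremal properties of tropical eigenvalues and solutions to tropical optimization problems.
{\em Linear Algebra Appl.}, 468:211--232, 2015. arXiv:1311.0442.

\bibitem{K17}
N.~Krivulin.
Direct solution to constrained tropical optimization problems with application to project scheduling.
{\em Comput. Manag. Sci.}, 14:91--113, 2017. arXiv:1501.07591.

\bibitem{MOA11}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
{\em Inequalities: Theory of Majorization and Its Applications}.
Springer, New York, second edition, 2011.

\bibitem{M58}
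L.~Mirsky.
On the minimization of matrix norms.
{\em Amer. Math. Monthly}, 65:106--107, 1958.

\bibitem{OT03}
W.~Ogryczak and A.~Tamir.
Minimizing the sum of the $k$ largest functions in linear time.
{\em Inform. Process. Lett.}, 85(3):117--122, 2003.

\bibitem{PSW23}
J.~Parsons, S.~Sergeev, and H.~Wang.
Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games.
{\em Optimization}, 72, 2023.

\end{thebibliography}

\end{document}
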